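# A Three-Halves Law for Active Exploration in Joint Policy Testing and Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much active exploration can save over simply running the target policies, when $J$ policy values in a discounted Markov decision process must be certified at fixed confidence. Let $H=1/(1-\gamma)$, and let $T$ be the instance-specific characteristic time of a learner with a simulator. For evaluation to a prescribed accuracy, we give an on-policy algorithm that satisfies, on every instance,

$$\limsup_{\delta\downarrow0}\frac{\mathbb E_p[\tau_\delta]}{\log(1/\delta)}\le C\Big(\sqrt J\,(T+1)^{3/2}+HJ(T+1)\Big).$$

The constant $C$ is absolute, so the numbers of states and actions play no role. Both terms are necessary, even against an active learner confined to one trajectory. For sign testing with $T\ge H$, the same law holds up to a factor that is large only when a policy stays near an extreme of its own value function. The sharp exponent becomes $2$ for arbitrarily large families, at a necessary loss of order $H$ in accuracy, and $5/2$ for the difference of two values.

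## 1. Introduction

The plainest way to certify a policy is to run it. Active exploration instead steers the system toward the transitions that matter most. This requires planning, and it requires actions that no candidate policy would take. One would like to know how large the return on that effort can be.

Wang and Ariu (2026) identify the characteristic time $T^\star(p)$ of joint sign testing along one controlled trajectory, and approach it with an active algorithm. Their motivation is a reset chain with two candidate kernels, which an active learner separates in polynomial time and an on-policy learner only in exponential time. The example leaves open how $T^\star(p)$ compares with the on-policy cost in general, when the learner must be correct on every kernel.

We show that the gain is polynomial outside an identifiable regime, and we find the exponent. To see where it comes from, take one policy and a bounded horizon. An active learner with $T$ samples can oversample, relative to $M$ on-policy samples, only a set of transitions of on-policy mass $T/M$. The on-policy error due to that set is of order $\sqrt T/M$. But the active learner cannot detect a perturbation of probability $1/T$, so it cannot work at a precision finer than $1/T$. The two scales meet at $M=T^{3/2}$.

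**Contributions.** First, we prove the law in the abstract for the exact nonconvex characteristic time of evaluation. It needs no assumption on mixing, reachability or the size of the gaps.

Second, we prove the law for joint sign testing, up to a rarity index $\kappa$. A gain that is superpolynomial in $T$, $H$ and $J$ requires a superpolynomial $\kappa$. For every policy, the index is at most two for thresholds on at least one side of its value.

Third, we obtain the exponent $2$ for families of unbounded size and $5/2$ for the difference of two values.

Fourth, we give matching examples with at most five states. They isolate the two gains that the law permits: oversampling rare noisy transitions, and checking that unvisited states are not traps.

Finally, the bounds for testing, evaluation and differences are attained by an on-policy algorithm with a closed-form stopping rule.

**Scope of the upper bounds.** As in Wang and Ariu (2026), rewards are known and the kernel is unrestricted. Our on-policy learner restarts from the initial distribution, and Section 3.4 treats the case without restarts. The joint guarantees are first-order in $\log(1/\delta)$. Corollary 3.9 covers a single deterministic policy at finite $\delta$.

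### 1.1. Related work

**Policy testing and evaluation.** Ariu et al. (2025) study policy testing under a static allocation. Wang and Ariu (2026), the closest work, optimize the allocation along a trajectory, building on the navigation framework of Al Marjani et al. (2021). Russo and Pacchiano (2025) give instance-specific bounds for adaptive multi-policy evaluation. Sethi et al. (2026) and Wang (2026) study optimal tests on passively collected data. Each of these works fixes an access model. We are not aware of an earlier sharp comparison between the models that holds on every instance.

**Variance-optimal data collection.** Neyman (1934) allocation has been extended to MDPs by Glynn et al. (2020) and Mukherjee et al. (2022). Chen et al. (2024) share data among several policies. Ratios of asymptotic variances can be arbitrarily large. Our result bounds the ratio that can be realized with a given number of samples.

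**Borrowed ideas.** The linear term in Lemma C.1 is the usual influence function of a policy value (Kallus and Uehara, 2022). Our design uses the optimality condition of the log-optimal portfolio (Cover and Thomas, 2006), and $J_*$ below is a variant of coverability (Xie et al., 2023). Undetectable contaminations go back to Bahadur and Savage (1956). The question is modeled on query complexity, where exponential quantum speedups require a promise on the input (Beals et al., 2001).

## 2. Problem setup and lower bound

The MDP has finite sets $\mathcal S$ and $\mathcal A$, a discount factor $\gamma\in(0,1)$, a known initial law $\rho$ and an unknown kernel $p$. A *row* is a pair $z=(s,a)$, with next-state law $p_z$.

The targets are stationary policies $\pi^1,\dots,\pi^J$. Let $r_j(s)$ be the known expected one-step reward of $\pi^j$. We assume that it is nonconstant, since otherwise the value is known. Under a kernel $q$, let $V_{q,j}$ be the value function, and put

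$$v_{q,j}=(1-\gamma)\,\rho\cdot V_{q,j},\qquad d_{q,j}(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{q,j}(z_t=z),\qquad d_j=d_{p,j}.$$

We write $\operatorname{sp}(f)=\max f-\min f$.

### 2.1. Two problems and their alternatives

In *testing*, thresholds $\theta_j$ are given and the learner reports every sign of $v_{p,j}-\theta_j$. We set $\Delta_j=|v_{p,j}-\theta_j|>0$. The set $\mathrm{Alt}(p)$ contains the kernels that strictly reverse some sign.

In *evaluation*, the learner reports every value to within $\varepsilon$. We set $\Delta_j=\varepsilon$. The set $\mathrm{Alt}(p)$ contains the kernels with $|v_{q,j}-v_{p,j}|>2\varepsilon$ for some $j$.

A strategy is *$\delta$-correct* if it errs with probability at most $\delta$ on every kernel, excluding ties in testing. Its cost $\tau$ is the number of transitions it observes.

### 2.2. Allocations and characteristic times

An allocation is a vector $n\ge0$ on rows, with total mass $|n|$. With the convention $0\cdot\infty=0$, let

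$$\Phi(n,q)=\sum_z n_z\mathrm{KL}_z,\qquad \mathrm{KL}_z=\mathrm{KL}(p_z\|q_z).$$

Call $n$ *sufficient* if $\Phi(n,q)\ge1$ for all $q\in\mathrm{Alt}(p)$. We consider the infimum of $|n|$ over three classes of sufficient allocations:

- $T_{\rm sim}$ allows every allocation.
- $T^\star$ requires stationarity, $\sum_a n_{(s,a)}=\sum_z n_zp_z(s)$ for all $s$. For testing, this is the characteristic time of Wang and Ariu (2026).
- $T_{\rm on}$ requires an *on-policy* allocation, $n=\sum_jx_jd_j$ with $x\ge0$.

Thus $T_{\rm sim}\le\min(T^\star,T_{\rm on})$. A *rollout* of $\pi^j$ starts from $\rho$ and ends with probability $1-\gamma$ after each transition. Its expected row counts are $Hd_j$.

### 2.3. Lower bound

**Proposition 2.1.** *For $\delta<1/2$, the expected row counts of any $\delta$-correct strategy, divided by $\mathrm{kl}(\delta,1-\delta)$, form a sufficient allocation whenever they are finite. In particular, $\mathbb E_p[\tau]\ge T_{\rm sim}\,\mathrm{kl}(\delta,1-\delta)$, even with a simulator.*

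This standard fact is proved in Appendix B.

## 3. On-policy certification

### 3.1. Design principles

**A closed-form certificate.** Define

$$D_j=\gamma\operatorname{sp}(r_j),\quad R_j=\gamma\operatorname{sp}(V_{p,j}),\quad f_{j,z}=\gamma\,(V_{p,j}-p_z\cdot V_{p,j}),\quad \sigma_j(z)^2=p_z\cdot f_{j,z}^2 .$$

The Bellman equation gives $D_j/2\le R_j\le HD_j$. Also $|f_{j,z}|\le R_j$ and $\sigma_j\le R_j/2$. For an allocation $m$, let

$$\mathcal V_j(m)=\sum_z\frac{d_j(z)^2\sigma_j(z)^2}{m_z},\qquad \mathcal B_j(m)=HD_j\max_z\frac{d_j(z)}{m_z}.$$

Here $z$ ranges over the support of $d_j$, and both quantities are infinite if $m$ vanishes anywhere on it.

**Proposition 3.1 (Certificate).** *If $\Phi(m,q)\le\beta$, with $\beta>0$, then*
$$|v_{q,j}-v_{p,j}|\le2\sqrt{\beta\,\mathcal V_j(m)}+2\beta\,\mathcal B_j(m).$$

For mixture weights $\xi$ in the simplex, put $m_\xi=\sum_j\xi_jd_j$ and

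$$c_p(\xi)=\max_j\max\Big\{\frac{\mathcal V_j(m_\xi)}{\Delta_j^2},\frac{\mathcal B_j(m_\xi)}{\Delta_j}\Big\},\qquad T_\sharp=\min_\xi c_p(\xi).$$

This is a convex program. By homogeneity, $T_\sharp$ is the least mass of an on-policy $m$ with $\mathcal V_j(m)\le\Delta_j^2$ and $\mathcal B_j(m)\le\Delta_j$ for all $j$. Taking $\beta=1/9$ in Proposition 3.1 gives

$$T_{\rm on}\le9T_\sharp. \tag{1}$$

**Imitating an active allocation.** Let

$$J_*=\min\Big\{\sum_jx_j:\ x\ge0,\ \sum_jx_jd_j\ge d_i\ \text{ for all }i\Big\}.$$

Then $1\le J_*\le\min(J,|\mathcal S||\mathcal A|)$, since it suffices to pick for each row a policy that visits it most. Put $\Lambda=\max_jR_j/\Delta_j$ and $\Gamma=\max_jD_j/\Delta_j$.

**Proposition 3.2 (Imitation).** *In both problems,*
$$T_\sharp\le6\Lambda\sqrt{J_*T_{\rm sim}}+18HJ_*\Gamma .$$

**Limited resolution.** It remains to bound $\Lambda$ and $\Gamma$ in terms of $T_{\rm sim}$. We do so by redirecting an undetectably small fraction of transitions to one state.

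### 3.2. The algorithm

Let $\Xi$ be the set of mixture weights with all $\xi_j\ge1/(2J)$. For row counts $N$, put

$$\beta(N,\delta)=\log(1/\delta)+(|\mathcal S|-1)\sum_z\log\Big(e+\frac{eN_z}{|\mathcal S|-1}\Big).$$

Hats denote quantities computed at the empirical kernel, whose unvisited rows are arbitrary.

**Algorithm 1.**

1. Run $\lceil\sqrt{\log(1/\delta)}\rceil$ rollouts of each policy. Choose $\xi\in\Xi$ minimizing $c_{\hat p}$, or any $\xi\in\Xi$ if an empirical gap is zero. Discard these data.
2. Repeatedly draw $j\sim\xi$ and run one rollout of $\pi^j$.
3. After each rollout, set $\beta=\beta(N,\delta)$. If $2\sqrt{\beta\hat{\mathcal V}_j(N)}+2\beta\hat{\mathcal B}_j(N)<\hat\Delta_j$ for all $j$, stop and report the empirical signs or values.

**Proposition 3.3.** *Algorithm 1 is $\delta$-correct, and $\limsup_{\delta\downarrow0}\mathbb E_p[\tau_\delta]/\log(1/\delta)\le20T_\sharp$.*

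### 3.3. Main guarantees

By (1) and Proposition 3.3, a bound on $T_\sharp$ controls both $T_{\rm on}$ and the cost of Algorithm 1. The bounds below remain true with $T^\star$ in place of $T_{\rm sim}$.

**Theorem 3.4 (Evaluation).** *For every MDP, every family of policies and every $\varepsilon>0$,*
$$T_\sharp\le24\sqrt{J_*}\,(T_{\rm sim}+1)^{3/2}+168\,HJ_*(T_{\rm sim}+1).$$

For testing, let $W_j=V_{p,j}-\min V_{p,j}$ if $v_{p,j}>\theta_j$, and let $W_j=\max V_{p,j}-V_{p,j}$ otherwise. The *rarity index* is

$$\kappa=\max_j\kappa_j,\qquad \kappa_j=\frac{\operatorname{sp}(V_{p,j})}{(1-\gamma^2)\sum_{t\ge0}\gamma^{2t}\,\mathbb E_{p,j}[W_j(s_{t+1})]}\in[1,\infty].$$

The number $\kappa_j$ depends on the threshold only through its side. The reciprocals of its two possible values sum to one, so one of them is at most two.

**Theorem 3.5 (Joint testing).** *For every testing instance,*
$$T_\sharp\le12\,\kappa\,(T_{\rm sim}+H)\big(\sqrt{J_*T_{\rm sim}}+6HJ_*\big).$$

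The next bound involves neither the number of policies nor the size of the MDP. It applies, for example, to the family of all deterministic policies.

**Theorem 3.6 (Arbitrary families).** *In evaluation, there is an on-policy allocation $m$ with $|m|\le8H(T_{\rm sim}(\varepsilon)+1)^2$ such that $\Phi(m,q)\le1$ implies $|v_{q,j}-v_{p,j}|\le123H\varepsilon$ for all $j$. Hence*
$$T_{\rm on}(62H\varepsilon)\le8H(T_{\rm sim}(\varepsilon)+1)^2.$$

In an A/B experiment only $v_{p,1}-v_{p,2}$ is wanted. We define its characteristic times using the alternatives that move this difference by more than $2\varepsilon$.

**Theorem 3.7 (Differences).** *For two distinct deterministic policies and $\gamma\ge1/2$, with an absolute constant $C$,*
$$T_{\rm on}\le C\big((T_{\rm sim}+1)^{5/2}+H(T_{\rm sim}+1)^2\big).$$
*Choosing each rollout's policy by a fair coin attains this bound.*

**Theorem 3.8 (Sharpness).** *There are absolute constants $c,C>0$ such that the following hold for all $J\ge1$ and $t\ge C$, on MDPs with at most five states.*

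1. *For $H\ge C$, each of the two problems has an instance with $T^\star\le8t$ and $T_{\rm on}\ge c(\sqrt J\,t^{3/2}+HJt)$. In the testing instance, $\kappa\le9$.*
2. *For $H\ge C$ and any prescribed finite $\kappa\ge9$, some testing instance has $T^\star\le8t$ and $T_{\rm on}\ge c\,\kappa HJt$.*
3. *For each $H\ge2$, the exponent $2$ in Theorem 3.6 cannot be lowered. If $62H\varepsilon$ is replaced by $cH\varepsilon$, no bound in terms of $H$ and $T_{\rm sim}(\varepsilon)$ alone holds.*
4. *For $\gamma=1/2$, some difference instance has $T^\star\le12t$ and $T_{\rm on}\ge c\,t^{5/2}$.*

*The lower bounds, multiplied by $\mathrm{kl}(\delta,1-\delta)$, also apply to any $\delta$-correct strategy that plays only target-policy actions, however it switches policies or restarts.*

For evaluation with $H$ and $t$ above an absolute constant, we therefore have

$$\sup\{T_{\rm on}:\ T^\star\le t\}=\Theta\big(\sqrt J\,t^{3/2}+HJt\big).$$

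The same holds for testing over instances with $\kappa\le9$, when $t\ge H$.

### 3.4. Consequences

**Without restarts.** Suppose each $\pi^j$ has a stationary state law $\nu_j$ with $\rho\le M\nu_j$. Then $d_j(s,a)\le M\nu_j(s)\pi^j(a|s)$. Replacing $d_j$ by the right side turns a sufficient on-policy allocation into a sufficient mixture of stationary on-policy occupancies, of $M$ times the mass. In particular $T_{\rm sim}\le T^\star\le MT_{\rm on}$, so our theorems also bound the cost of navigation relative to a simulator.

**The reset chain.** Consider the length-$L$ instances $p^\pm$ of Wang and Ariu (2026, Proposition A.3). In both, the rewarding state has probability at most $2^{-L}$ at any time. Hence $\mathbb E[V(s_t)]\le H2^{-L}$, while $\operatorname{sp}(V)\ge1/2$.

On $p^+$ this gives $\kappa\ge2^{L-1}/H$, which is why Theorem 3.5 leaves room for an exponential gain there. On $p^-$ it gives $\kappa\le2$ once $2^L\ge4H$. The gap is at most $(\gamma/2)^L$ by their Lemma A.1, so inequality (9) below yields

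$$T_{\rm sim}(p^-)\ge2^{L-3}-H .$$

On $p^-$, the speed of their two-point test thus comes from the promise that the kernel is one of two.

**Finite confidence.** For one deterministic policy, plain Monte Carlo obeys the law up to logarithms.

**Corollary 3.9.** *Consider evaluation of one deterministic policy from a fixed state, with $\delta\le1/4$. Suppose some $\delta$-correct strategy with a simulator has $\mathbb E_p[\tau]\le t\log(1/\delta)$, where $t\ge3$. Averaging truncated returns with an empirical Bernstein stopping rule is $\delta$-correct, and with probability at least $1-\delta$ its cost on $p$ is*
$$O\big((t^{3/2}+Ht)\,\log t\,\log(\delta^{-1}\log t)\big),$$
*with an absolute constant.*

## 4. Conclusion

When the kernel is unrestricted, active exploration gains only polynomially over on-policy evaluation, and we have found the sharp exponents. The same holds for sign testing unless the rarity index is large.

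**Limitations.** The constants are not optimized. The testing bound is shown to be sharp only for $T\ge H$, and its factor $\kappa$ is shown to be necessary only in the term $HJT$. Theorem 3.6 is a statement about allocations, and Algorithm 1 is not claimed to attain it.

**Future directions.** Proposition 3.2 remains true when the support of $p$ is known, but the resolution bounds do not. It would be useful to know how the exponent grows with such prior knowledge, and whether the factor $\sqrt J$ can be reached at moderate confidence in large state spaces.

## References

Al Marjani, A., Garivier, A., and Proutiere, A. (2021). Navigating to the best policy in Markov decision processes. *NeurIPS*.

Al Marjani, A. and Proutiere, A. (2021). Adaptive sampling for best policy identification in Markov decision processes. *ICML*.

Ariu, K., Wang, P.-A., Proutiere, A., and Abe, K. (2025). Policy testing in Markov decision processes. arXiv:2505.15342.

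Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27.

Beals, R., Buhrman, H., Cleve, R., Mosca, M., and de Wolf, R. (2001). Quantum lower bounds by polynomials. *Journal of the ACM*, 48.

Chen, Y., Pacchiano, A., and Paschalidis, I. C. (2024). Multiple-policy evaluation via density estimation. arXiv preprint.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, second edition, Chapter 16. Wiley.

Glynn, P., Johari, R., and Rasouli, M. (2020). Adaptive experimental design with temporal interference: A maximum likelihood approach. *NeurIPS*.

Jonsson, A., Kaufmann, E., Ménard, P., Darwiche Domingues, O., Leurent, E., and Valko, M. (2020). Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 70.

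Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

Mukherjee, S., Hanna, J. P., and Nowak, R. (2022). ReVar: Strengthening policy evaluation via reduced variance sampling. *UAI*.

Neyman, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97.

Russo, A. and Pacchiano, A. (2025). Adaptive exploration for multi-reward multi-policy evaluation. arXiv:2502.02516.

Sethi, A., Sagar, K. S., Agrawal, S., Basu, D., and Karthik, P. N. (2026). Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587.

Wang, P.-A. and Ariu, K. (2026). Adaptive joint testing of policies in discounted Markov decision processes. *ICML Workshop on Hypothesis Testing*.

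Wang, R. (2026). The certification exponent: Instance-optimal sequential certification of policy improvement from history dependent logs. arXiv:2610.24345.

Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. (2023). The role of coverage in online reinforcement learning. *ICLR*.

## Appendix roadmap

Appendix A constructs the examples, and Appendix B proves the lower bound. Appendices C, D and E prove Propositions 3.1, 3.2 and 3.3. Appendix F proves the main upper bounds. We drop the index $j$ when one policy is fixed.

Two elementary tools recur. First, for laws $P,Q$ on a countable set, put $K=\mathrm{KL}(P\|Q)$. For a bounded $f$ with $P(f)=0$ and an event $E$,

$$|Q(f)|\le2\sqrt{P(f^2)K}+\|f\|_\infty K,\qquad Q(E)\le2P(E)+2K. \tag{2}$$

Indeed, $e=\sqrt Q-\sqrt P$ satisfies $\sum e^2\le K$, $\;Q-P=2e\sqrt P+e^2$ and $Q\le2P+2e^2$.

Second, telescoping gives, for any function $U$ on states,

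$$v_q=(1-\gamma)\rho\cdot U+\sum_{z=(s,a)}d_q(z)\big[r(s)+\gamma q_z\cdot U-U(s)\big]. \tag{3}$$

With $U=V_p$, this reads $v_q-v_p=\sum_zd_q(z)\,q_z\cdot f_z$.

## A. Instances on which active exploration gains the most

In each example $\gamma\ge1/2$, rewards depend only on the state, and the start state is $o$. Policy $j$ plays action $j$ at a state $u$ and action $1$ elsewhere. Away from $u$, the other numbered actions copy action $1$. All target values are zero, and in testing all thresholds equal $-\Delta$. We write $m(s)=\sum_am_{(s,a)}$.

We also add, for each state, an action that jumps to it deterministically from anywhere. Given an allocation $n$, let $\mathrm{in}(s)=\sum_zn_zp_z(s)$, and add mass $\mathrm{in}(s)n(s')/|n|$ to the jump from $s$ to $s'$. The result is stationary. Hence $T^\star\le2T_{\rm sim}$.

### A.1. Rare noisy transitions

The states $o,u,+,-$ have rewards $0,0,1,-1$. From $o$ the chain moves to $u$ with probability $\alpha=(Jt)^{-1/2}$ and otherwise stays. Each row $(u,j)$ moves to $+$ or $-$ with equal probability, and both return to $o$. Then $V=(0,0,1,-1)$ and $\kappa=2$. Assume $t\ge16J$.

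*Active cost.* Give mass $t$ to the target row at each of $o,+,-$, and mass $t/J$ to each $(u,j)$. The total is $4t$. Let $\Phi(n,q)<1$. By (2), $|q_z\cdot f_z|\le2/t$ on the first three rows, where $\sigma=0$, and $|q_z\cdot f_z|\le4\sqrt{J/t}$ at $u$.

Also by (2), the probability under $q$ of entering $u$ is at most $2\alpha+2/t\le4\alpha$ from another state, and at most $1/2$ from $u$. So $d_q(u)\le8\alpha$, and (3) gives

$$|v_q|\le2/t+32\alpha\sqrt{J/t}=34/t .$$

Thus $T^\star\le8t$ in both problems when $\Delta\ge34/t$.

*On-policy cost.* Suppose $x=9\Delta/\alpha\le1/4$. In row $(u,j)$, shift probability $x$ from $+$ to $-$. The divergence is $-\frac12\log(1-4x^2)\le4x^2$. The occupancy of $u$ is unchanged and equals $\gamma\alpha\,d(o)\ge\alpha/4$. Hence $v_{q,j}\le-x\alpha/4<-2\Delta$.

A sufficient $m$ must therefore give each $(u,j)$ mass at least $1/(4x^2)$. An on-policy $m$ has $m(u)\le\alpha|m|$, so

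$$T_{\rm on}\ge\frac{J}{4x^2\alpha}=\frac{\sqrt{J/t}}{324\,\Delta^2}. \tag{4}$$

### A.2. Unvisited traps

The states $o,u,\ell,b,g$ have rewards $0,0,-w,-1,8$, where $0<w\le1$. From $o$ the chain moves to $u$ with probability $\alpha\le1/t$ and otherwise stays. State $b$ leads to $g$, and $u,\ell,g$ lead to $o$. Then $V=(0,0,-w,8\gamma-1,8)$ and $\kappa=1+8/w$. Assume $t\ge4$.

*Active cost.* Give mass $t$ to the target row at each of $o,\ell,b,g$, and none to $u$. If $\Phi(n,q)<1$, the rows at $\ell,b,g$ keep their destinations with probability at least $1-1/t$. By (2), the chain leaves $o$ with probability at most $4/t$.

Apply (3) with $U=(0,-2w,-2w,0,6)$. The bracket is at least $-8w/t$ at $o$. At $u,\ell,b,g$ it is at least, respectively,

$$0,\qquad w-2w/t,\qquad -1+\tfrac12(6-8/t),\qquad 2-2w,$$

all of which are nonnegative. Next apply (3) with $U=(0,16,16,16,16)$. The bracket is at most $64/t$ at $o$ and is nonpositive elsewhere. Thus

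$$-8w/t\le v_q\le64/t .$$

So $T^\star\le8t$ for testing with $\Delta=8w/t$, and for evaluation with $\varepsilon=64/t$.

*On-policy cost.* For a gap or accuracy $\Delta\le1/8$, take $\alpha=40\Delta/H$, provided this is at most $1/t$. Let $q$ make $b$ absorbing and send half of row $(u,j)$ to $b$. Then

$$-v_{q,j}=d_q(b)=\tfrac12\gamma^2H\alpha\,d_q(o)\ge5\Delta\,d_q(o).$$

If $d_q(b)\le2\Delta$, then $d_q(o)\ge1-2\Delta-\alpha\ge1/2$, which contradicts the display. So $q\in\mathrm{Alt}(p)$.

An on-policy $m$ has $m(b)=0$, and hence $\Phi(m,q)=m_{(u,j)}\log2$. Since $m(u)\le\alpha|m|$,

$$T_{\rm on}\ge J/\alpha=HJ/(40\Delta). \tag{5}$$

### A.3. A difference of values

Let $\gamma=1/2$. The states $o,u,y,+,-$ have rewards $0,0,0,1,-1$. From $o$ the chain moves to $u$ with probability $1/t$ and otherwise stays. Row $(u,1)$ moves to $y$ with probability $t^{-1/2}$ and otherwise to $o$. Row $(u,2)$ moves to $o$. State $y$ moves to $+$ or $-$ with equal probability, and both return to $o$.

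*Active cost.* Give mass $t$ to each of the six target rows, and let $\Phi(n,q)<1$. Applying (3) to policy 2 with $U=V_{q,1}$ gives

$$v_{q,1}-v_{q,2}=\gamma\,d_{q,2}(u)\,(q_{(u,1)}-q_{(u,2)})\cdot\big(V_{q,1}-V_{q,1}(o)\big).$$

By (2), $d_{q,2}(u)\le4/t$. Each row at $u$ puts mass $O(1/t)$ outside $\{o,y\}$ and mass $O(t^{-1/2})$ on $y$. By (2) and (3), applied from each start state, $\|V_{q,1}-V_{p,1}\|_\infty=O(t^{-1/2})$. Hence $V_{q,1}(y)-V_{q,1}(o)=O(t^{-1/2})$.

It follows that $|v_{q,1}-v_{q,2}|\le C_0/t^2$ for an absolute $C_0$. With $\varepsilon=C_0/t^2$, we get $T^\star\le12t$.

*On-policy cost.* At $y$, shift probability $x=17C_0t^{-1/2}$ from $+$ to $-$. For large $t$ we have $x\le1/4$ and $d_1(y)\ge t^{-3/2}/8$. The difference then moves by $x\,d_1(y)>2\varepsilon$. A sufficient on-policy $m$ satisfies $1/(4x^2)\le m(y)\le t^{-3/2}|m|$, so $T_{\rm on}\ge c\,t^{5/2}$.

### A.4. Proof of Theorem 3.8

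For (1), inequality (4) with $\Delta=34/t$ gives $c\sqrt J\,t^{3/2}$ whenever $t\ge1224^2J$. Inequality (5) with $w=1$ gives $cHJt$ in both problems, once $H\ge2560$ and $t\ge512$. If $t<1224^2J$, the second bound already dominates the first up to a constant. Take the better example.

For (2), use (5) with $w=8/(\kappa-1)$ and $\Delta=8w/t$.

For the exponent in (3), use A.1 with $\varepsilon=34/t$, $\Delta=62H\varepsilon$ and $J=\lfloor c_Ht\rfloor$, where $c_H$ is small enough that $x\le1/4$. Then (4) grows as $t^2$. For the accuracy loss, use A.2 with $\varepsilon=64/t$, $\Delta=H\varepsilon/2560$ and $t$ large, so that $\alpha=1/t$. Then $T_{\rm sim}(\varepsilon)\le4t$, while $T_{\rm on}(\Delta)\ge Jt$ for every $J$.

Part (4) is A.3.

The only properties of on-policy allocations that we used were the bounds on $m(u)$, $m(y)$ and $m(b)$. They also hold for the expected counts of any strategy that plays only target actions and restarts at $o$. Proposition 2.1 then gives the last assertion. □

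## B. Proof of Proposition 2.1

Assume $\mathbb E_p[\tau]<\infty$. Let $E$ be the event that the strategy stops with an answer that is correct for $p$. Then $\mathbb P_p(E)\ge1-\delta$.

For $q\in\mathrm{Alt}(p)$ we have $\mathbb P_q(E)\le\delta$. This is immediate except in testing when $q$ has a tie. In that case, each $v_{q,j}-\theta_j$ is a rational function of $q$ that is nonzero at $p$, so kernels without ties are dense. Moreover $\mathrm{Alt}(p)$ is open, and $\mathbb P_q(E)=\sup_k\mathbb P_q(E,\tau\le k)$ is lower semicontinuous in $q$. The bound passes to the limit.

The chain rule and data processing (Kaufmann et al., 2016) now give $\sum_z\mathbb E_p[N_z]\,\mathrm{KL}_z\ge\mathrm{kl}(\delta,1-\delta)$. □

## C. A global expansion of the value

**Lemma C.1.** *For every kernel $q$,*
$$\Big|v_q-v_p-\sum_zd(z)\,q_z\cdot f_z\Big|\le HD\sum_zd(z)\,\mathrm{KL}_z. \tag{6}$$

*Proof.* Let $P,Q$ be laws on a countable set with $\mathrm{KL}(P\|Q)<\infty$, and let $0\le G\le a$. Then

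$$0\le Q(G)-P(G)-P\big(G\log(Q/P)\big)\le a\,\mathrm{KL}(P\|Q). \tag{7}$$

The left inequality follows from $x\ge1+\log x$. The right one is the left one applied to $a-G$.

Assume that the right side of (6) is finite. Shift the reward so that $0\le r\le a=\operatorname{sp}(r)$. Let $P,Q$ be the laws of a rollout under $p,q$. Let $L$ be its number of transitions, and put $G=r(s_L)$. Then

$$v_q-v_p=\gamma\,(Q(G)-P(G)),\qquad K:=\mathrm{KL}(P\|Q)=H\sum_zd(z)\mathrm{KL}_z.$$

Put $g=(1-\gamma)V_p\in[0,a]$. Given $L>t$ and the path up to $s_{t+1}$, the $P$-mean of $G$ is $g(s_{t+1})$. The log-likelihood ratio is a sum over transitions, so

$$P\big(G\log(Q/P)\big)=I:=H\sum_zd(z)\,p_z\cdot\big(g\log(q_z/p_z)\big).$$

Applying (7) to rollouts gives $Q(G)-P(G)-I\in[0,aK]$. Applying it to each row and summing gives $H\sum_zd(z)(q_z-p_z)\cdot g-I\in[0,aK]$. Subtract the two relations and multiply by $\gamma$. □

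*Proof of Proposition 3.1.* By (2), (6) and $R\le HD$,

$$|v_q-v_p|\le2\sum_zd(z)\sigma(z)\sqrt{\mathrm{KL}_z}+2HD\sum_zd(z)\mathrm{KL}_z .$$

Cauchy–Schwarz bounds the first sum by $\sqrt{\beta\mathcal V(m)}$. The second term is at most $2\beta\mathcal B(m)$. □

Rows on which $q_z=p_z$ may be omitted from $\mathcal V$ and $\mathcal B$ in this argument.

## D. Imitating an active allocation

Fix a sufficient allocation $n$ with $T=|n|>0$. One exists by (1).

**Lemma D.1.** *The allocation $\tilde n^j=n+(HD_j/\Delta_j)d_j$ satisfies $\mathcal V_j(\tilde n^j)\le9\Delta_j^2$.*

*Proof.* Choose a sign $b$ such that $b(v_q-v_p)>2\Delta$ implies $q\in\mathrm{Alt}(p)$. Suppose that $A=\mathcal V(\tilde n)>9\Delta^2$. On the support of $d$, define

$$q_z(s')=p_z(s')\Big(1+\frac{b\,d(z)f_z(s')}{\tilde n_z\sqrt A}\Big),$$

and keep the other rows of $p$. The relative perturbation has mean zero under $p_z$ and magnitude at most $\frac{\Delta}{HD}\cdot\frac{R}{3\Delta}\le\frac13$. So $q$ is a kernel.

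Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/3$,

$$\mathrm{KL}_z\le\frac{d(z)^2\sigma(z)^2}{\tilde n_z^2A},\qquad\text{and hence}\qquad\Phi(\tilde n,q)\le1 .$$

The linear term in (6) equals $b\sqrt A$. The remainder is at most $\Delta\,\Phi(\tilde n-n,q)\le\Delta$. Therefore $b(v_q-v_p)>2\Delta$.

But $q\ne p$ on the support of $d$, so $\Phi(n,q)<\Phi(\tilde n,q)\le1$. This contradicts the sufficiency of $n$. □

Let $\mathcal Z$ be the union of the supports of the $d_j$.

**Lemma D.2.** *Some convex combination $\mu$ of the $d_j$ satisfies, for all $j$ and all $\lambda>0$,*
$$d_j\big(\{z:\ n_z>\lambda\mu_z\}\big)\le T/\lambda .$$

*Proof.* Let $\mu$ maximize $\sum n_z\log\mu_z$ over the convex hull of the $d_j$, where the sum runs over $z\in\mathcal Z$ with $n_z>0$. The uniform mixture has a finite objective, so $\mu$ is positive on these rows. The derivative toward $d_j$ is nonpositive, which gives $\sum n_zd_j(z)/\mu_z\le T$. Apply Markov's inequality. □

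*Proof of Proposition 3.2.* Let $\bar d$ be an on-policy allocation of mass $J_*$ that dominates every $d_j$. Set

$$m=K\mu+K'\bar d,\qquad K=3\Lambda\sqrt{J_*T},\qquad K'=3\Lambda\sqrt{T/J_*}+18H\Gamma .$$

Since $m\ge K'd_j$, we have $\mathcal B_j(m)\le\Delta_j$.

Let $Z=\{z:18n_z>K\mu_z\}$. Outside $Z$ we have $m\ge18\tilde n^j$. By Lemma D.1, those rows contribute at most $\Delta_j^2/2$ to $\mathcal V_j(m)$.

By Lemma D.2, $d_j(Z)\le18T/K$. Since $KK'\ge9\Lambda^2T$, the rows in $Z$ contribute at most

$$\frac{R_j^2}{4}\cdot\frac{d_j(Z)}{K'}\le\frac{9R_j^2T}{2KK'}\le\frac{\Delta_j^2}{2}.$$

Thus $T_\sharp\le|m|=6\Lambda\sqrt{J_*T}+18HJ_*\Gamma$. Let $T\downarrow T_{\rm sim}$. □

## E. Proof of Proposition 3.3

*Correctness.* We use a standard inequality (Jonsson et al., 2020; Al Marjani and Proutiere, 2021), which is equation (18) of Wang and Ariu (2026). Under any adaptive sampling rule, with probability at least $1-\delta$,

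$$\sum_zN_z\mathrm{KL}(\hat p_z\|p_z)<\beta(N,\delta)\quad\text{at all times.}$$

On this event, apply Proposition 3.1 with $\hat p$ as the base kernel and $p$ as the alternative. At stopping it gives $|v_{p,j}-v_{\hat p,j}|<\hat\Delta_j$ for all $j$, so the answer is correct.

*The pilot.* Averaging a minimizer of $c_p$ with uniform weights shows that $\min_\Xi c_p\le2T_\sharp$.

Consider kernels $p'$ whose rows in $\mathcal Z$ have the same supports as those of $p$. For such kernels, $d_{p',j}$ has the same support as $d_j$. The occupancy, the value and the variances on that support depend continuously on the rows in $\mathcal Z$, and on no others. Also, $m_\xi$ is bounded away from zero on $\mathcal Z$ for $\xi\in\Xi$. Hence $c_p$ is bounded on $\Xi$, and $c_{p'}\to c_p$ uniformly on $\Xi$ as $p'\to p$ on $\mathcal Z$.

The pilot estimate has these supports with probability tending to one, and it converges to $p$ on $\mathcal Z$ in probability. Therefore $\limsup_{\delta\downarrow0}\mathbb E[c_p(\xi)]\le2T_\sharp$. The pilot's expected cost is $o(\log(1/\delta))$.

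*The main phase.* Condition on $\xi$. The rollouts are i.i.d., and their transition counts are bounded by a geometric variable. Fix $\zeta>0$. By Chernoff's bound, after $k$ rollouts every transition count is within a factor $1\pm\zeta$ of its mean $kHm_\xi(z)p_z(s')$, except with probability $C_1e^{-c_1k}$. The constants may depend on $p$ and $\zeta$, but they are uniform over $\Xi$.

For small $\zeta$, on this event,

$$\max_j\max\Big\{\frac{\hat{\mathcal V}_j(N)}{\hat\Delta_j^2},\frac{\hat{\mathcal B}_j(N)}{\hat\Delta_j}\Big\}\le\frac{10\,c_p(\xi)}{9kH},\qquad \beta\le\log(1/\delta)+C_2\log(k+1).$$

The stopping condition then holds as soon as $kH\ge10\,c_p(\xi)\beta$. Summing the failure probabilities bounds the expected number of rollouts by $(10\,c_p(\xi)/H+o(1))\log(1/\delta)$, uniformly over $\Xi$. By Wald's identity, the expected number of transitions is $H$ times the expected number of rollouts. Averaging over $\xi$ completes the proof. □

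## F. Proofs of the main upper bounds

Again let $n$ be sufficient, with $T=|n|>0$. Suppose $0<\eta\le1/(T+1)$ and $q\ge(1-\eta)p$ entrywise. Then $\Phi(n,q)\le T\log(1+1/T)<1$, so $q\notin\mathrm{Alt}(p)$.

### F.1. Proof of Theorem 3.4

Take $\eta=1/(T+1)$. Let $P$ be the state transition matrix of the policy under $p$, and put $U=(I-\gamma(1-\eta)P)^{-1}r$. The identities $r=U-\gamma(1-\eta)PU$ and $V_p=U+\gamma\eta(I-\gamma P)^{-1}PU$ give

$$D\le2\gamma\operatorname{sp}(U),\qquad R\le(1+\eta H)\,\gamma\operatorname{sp}(U). \tag{8}$$

For a state $s$, let $q^s_z=(1-\eta)p_z+\eta\delta_s$ on every row. Substitution in the Bellman equation shows that

$$V_{q^s}=U+\gamma\eta H\,U(s)\mathbf 1 .$$

Thus the values $v_{q^s}$ have span $\gamma\eta\operatorname{sp}(U)$ as $s$ varies. None of these kernels is an alternative, so the span is at most $4\varepsilon$. By (8),

$$\Gamma\le8(T+1),\qquad\Lambda\le4(T+1+H).$$

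Insert these bounds in Proposition 3.2, use $\sqrt{J_*T}\le J_*(T+1)$, and let $T\downarrow T_{\rm sim}$. □

### F.2. Proof of Theorem 3.5

Suppose $v_p>\theta$. The other case follows by negating the reward and the threshold. Let $s$ minimize $V_p$, and take $q_z=(1-\eta)p_z+\eta\delta_s$ with $\eta=1/(T+H)$. Then $q\notin\mathrm{Alt}(p)$ and $1-\eta\ge\gamma$.

Use (3) and keep only the paths on which no redirection has yet occurred. This gives

$$\Delta\ge v_p-v_q=\gamma\eta\sum_zd_q(z)\,p_z\cdot W\ge\gamma\eta(1-\gamma)\sum_{t\ge0}\gamma^{2t}\,\mathbb E_p[W(s_{t+1})]\ge\frac{\eta R}{2\kappa}.$$

Letting $T\downarrow T_{\rm sim}$, we obtain

$$\Lambda\le2\kappa\,(T_{\rm sim}+H). \tag{9}$$

Since $\Gamma\le2\Lambda$, Proposition 3.2 gives the theorem. □

### F.3. Proof of Theorem 3.6

Choose $n$ with $T=T_{\rm sim}+1/2$. Let $m=HT\Gamma\mu$, with $\mu$ from Lemma D.2. By F.1,

$$|m|\le8HT(T+1)\le8H(T_{\rm sim}+1)^2.$$

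Fix a policy and put $a=H\varepsilon/D$. For a set $Y$ of rows, let $h(Y)$ be the probability that a rollout under $p$ uses a row of $Y$. Then $d(Y)\le h(Y)\le Hd(Y)$.

*Step 1: rows neglected by $n$ are rarely used.* Let $Y=\{z:n_z<d(z)/(16a)\}$ and $\eta=1/(1+n(Y))$. Let $q^s$ equal $(1-\eta)p_z+\eta\delta_s$ on $Y$ and $p_z$ elsewhere. Then $\Phi(n,q^s)<1$.

Let $\zeta$ be the index of the first redirected transition, and put $g(x)=\mathbb E_x[\gamma^{\zeta+1}]<1$. Neither $g$ nor the expected discounted reward through time $\zeta$ depends on $s$. With $w_s=V_{q^s}(s)$, the Markov property therefore gives

$$V_{q^s}(x)=(1-g(x))\,w_x+g(x)\,w_s .$$

Hence $\operatorname{sp}(w)\ge\operatorname{sp}(V_{q^s})\ge\operatorname{sp}(r)/2$. Also $\rho\cdot g\ge\gamma\eta\,h(Y)$. So the values $v_{q^s}$ have span at least $\eta\,h(Y)D/(2H)$.

This span is at most $4\varepsilon$, and $n(Y)\le h(Y)/(16a)$. Therefore

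$$h(Y)\le8a(1+n(Y))\le8a+h(Y)/2,$$

which gives $h(Y)\le16a$.

*Step 2: the other rows are mostly covered by $m$.* Let $Z=\{z:m_z<Hn_z\}$. Lemma D.2 gives $d(Z)\le1/\Gamma$, so $h(Z)\le a$. The set $E=Y\cup Z$ thus has $h(E)\le17a$.

Outside $E$ we have $m\ge Hn\ge Dd/(16\varepsilon)$, and consequently $\tilde n\le17Hm$. Restricted to these rows, $\mathcal B(m)\le16H\varepsilon$, and Lemma D.1 gives $\mathcal V(m)\le153H\varepsilon^2$.

*Step 3: comparison.* Let $\Phi(m,q)\le1$. Let $q'$ equal $p$ on $E$ and $q$ elsewhere. Proposition 3.1, with the rows of $E$ omitted, gives

$$|v_{q'}-v_p|\le2\sqrt{153H}\,\varepsilon+32H\varepsilon\le57H\varepsilon .$$

The divergence between rollouts under $p$ and $q'$ is $H\sum_{z\notin E}d(z)\mathrm{KL}_z\le16a$. By (2), a rollout under $q'$ uses $E$ with probability at most $66a$.

Rollouts under $q$ and $q'$ can be coupled to agree until they use $E$. The representation of the value by $r(s_L)$ in Appendix C then gives $|v_q-v_{q'}|\le66aD=66H\varepsilon$. Add the two bounds. □

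### F.4. Proof of Theorem 3.7

Treat $v_1-v_2$ as a single target, with

$$d=\frac{d_1+d_2}{2},\quad f_z=\frac{d_1(z)f_{1,z}-d_2(z)f_{2,z}}{d(z)},\quad D=2\max_iD_i,\quad R=2\max_iR_i .$$

Subtracting two instances of (6) shows that (6) holds for this target. Moreover $p_z\cdot f_z=0$ and $\operatorname{sp}(f_z)\le R\le HD$. These facts, and the same continuity in $p$, are all that the proofs of Propositions 3.1–3.3 use. They therefore apply with $d$ as the only available mixture, so that $J_*=1$.

It remains to bound $\Lambda$ and $\Gamma$. Let the policies disagree at $u$, put $z^\circ=(u,\pi^1(u))$, and take $\eta=1/(T+1)$. Let $p'_z=(1-\eta)p_z+\eta\delta_u$ on every row. Let $q^s$ agree with $p'$, except that $q^s_{z^\circ}=(1-\eta)p_{z^\circ}+\eta\delta_s$. No $q^s$ is an alternative, and $v_{q^s,2}$ does not depend on $s$.

By F.1, $V_{p',1}$ differs by a constant from the function $U$ of policy 1. So (3) gives

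$$v_{q^s,1}-v_{p',1}=\gamma\eta\,d_{q^s,1}(z^\circ)\,\big(U(s)-U(u)\big).$$

Every other state enters $u$ with probability at least $\eta$. Hence $d_{q^s,1}(z^\circ)\ge\gamma\eta\,(1-d_{q^s,1}(z^\circ))$, so this occupancy is at least $\gamma\eta/2$. Taking $s$ to maximize and then to minimize $U$ yields $\gamma^2\eta^2\operatorname{sp}(U)/2\le4\varepsilon$. The same argument applies to policy 2.

By (8) and $\gamma\ge1/2$,

$$\Gamma\le64(T+1)^2,\qquad\Lambda\le32(T+1)(T+1+H).$$

Proposition 3.2 and (1) finish the proof. □

### F.5. Proof of Corollary 3.9

For $\delta\le1/4$, Proposition 2.1 gives $T_{\rm sim}\le3t$. By F.1, $\Gamma=D/\varepsilon=O(t)$ and $T_\sharp=O(t^{3/2}+Ht)$. If $\Gamma\le1$, no samples are needed, so assume $\Gamma>1$.

The return $G=(1-\gamma)\sum_k\gamma^kr(s_k)$ lies in a known interval of length $D$. Since the start and the policy are deterministic,

$$G-v_p=(1-\gamma)\sum_k\gamma^kf_{z_k}(s_{k+1})$$

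is a sum of martingale differences. Hence $\operatorname{Var}G\le H^{-1}\sum_zd(z)\sigma(z)^2$. By the definition of $T_\sharp$,

$$\operatorname{Var}G/\varepsilon^2+\Gamma\le2T_\sharp/H.$$

Truncate after $\lceil H\log(2\Gamma)\rceil$ transitions, replacing later rewards by $\min r$. This changes $G$ by at most $\varepsilon/2$.

We use Theorems 4 and 10 of Maurer and Pontil (2009). Take $k\ge2$ i.i.d. observations with range $D$ and sample standard deviation $\hat s$. Each of the following holds with probability at least $1-\alpha$:

- The sample mean is within $\hat s\sqrt{2\log(4/\alpha)/k}+7D\log(4/\alpha)/(3(k-1))$ of the true mean.
- $\hat s$ exceeds the true standard deviation by at most $D\sqrt{2\log(1/\alpha)/(k-1)}$.

Put $I=\lceil2\log_2\Gamma\rceil$ and $\alpha=\delta/(2I+2)$. Inspect the first width at $k=2^i\lceil C\log(4/\alpha)\rceil$ for $0\le i\le I$, and stop when it is at most $\varepsilon/2$. For a large absolute $C$, this is certain to happen by $i=I$.

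By a union bound, with probability at least $1-\delta$ the answer is within $\varepsilon$, and the number of returns used is

$$O\big((\operatorname{Var}G/\varepsilon^2+\Gamma)\log(1/\alpha)\big)=O\big(H^{-1}T_\sharp\log(1/\alpha)\big).$$

Each return costs $O(H\log t)$ transitions. □
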